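# Uniqueness in Place of Uniform Convergence: Randomly Weighted Sample-Path Solution of Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

The sample-path method replaces the expectation in a stochastic variational inequality by an average over simulated scenarios. We study a variant in which $n$ independent, identically distributed scenarios receive independent weights, uniformly distributed within $\eta$ of one. We assume that the sample functions, in $k$ variables, are locally Lipschitzian, and that every nonnegatively weighted and slightly perturbed sample problem has on average at most $\nu$ stable solutions. Monotonicity gives $\nu=1$, and so does a global form of coherent orientation on a compact set. We prove that Bernstein's inequality then holds at all stable sample-path solutions as if they came from a list of $\nu(2k/\eta)^{O(k)}$ points fixed before the simulation. No Lipschitz modulus, covering number, or regularity of the limit problem enters the bound.

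If the sample values at each point form a compact set, then with high probability every stable solution solves exactly the limit problem of a distribution within squared Hellinger distance $O([k\log(2k/\eta)+\log\nu]/n)$ of the true one. If moreover the feasible set is compact and every distribution gives a unique solution, the method is optimal for each individual problem in the two-point local minimax sense, up to a factor $2$ in the error and a factor $O(k\log(2k/\eta)+\log\nu)$ in the sample size. With equal weights no such bounds hold, even for smooth, strongly monotone problems in the plane.

*Key words:* Variational inequality, sample-path method, random weights, coherent orientation, Kac–Rice formula, local minimax optimality

## 1 Introduction

This paper concerns the accuracy of solutions obtained by simulating a variational inequality whose defining function is an expectation. Gürkan, Özge and Robinson [10] justified this *sample-path method* under two hypotheses: the sample functions converge continuously, and the limit problem is coherently oriented at a solution. They bounded the error by a multiple of the uniform distance between the sample function and its limit. They emphasized non-integrable equilibrium models, and they left the speed of convergence open.

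We show that after an arbitrarily small randomization of the scenario weights, the statistical error is controlled by the *number of solutions* of the sample problems. Orientation conditions bound that number through degree theory, so a global orientation condition can do the work of uniform convergence. For independent scenarios and locally Lipschitzian sample functions we obtain the following.

- A deviation inequality at the stable sample-path solutions, valid for every bounded measurable performance measure. Its complexity term depends only on the dimension, the spread of the weights, and the expected number of stable solutions of reweighted problems (Theorem 8).
- A backward error bound. If the sample values at each point form a compact set, these solutions are exact equilibria of models statistically close to the true one (Theorem 10).
- The speed of convergence for each such problem that has a compact feasible set and is uniquely solvable under every distribution. It matches the two-point lower bound for all estimators, with a loss in sample size that does not grow with $n$ when the number of solutions is bounded (Corollary 11).
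- Examples showing that the randomization is needed, and that the dependence on the dimension is right up to a factor $\log k$ (Section 4).

Earlier work on the speed of convergence relies on regularity of the problem. King and Rockafellar [12] derived limit distributions, Lu and Budhiraja [14] built asymptotic confidence regions, and Xu [21] obtained exponential bounds from uniform large deviations. Duchi and Ruan [7] and Davis, Drusvyatskiy and Jiang [5] proved asymptotic local minimax optimality under conditions that make the solution a smooth function of perturbations. Jiang and Pananjady [11] studied finite-sample optimality for smooth, strongly convex optimization, and showed that sample averaging can have arbitrarily large mean squared error. Our benchmark concerns quantiles of the error and follows Donoho and Liu [6] and Zhu *et al.* [22]. It requires no strict complementarity, nonsingularity, or growth condition.

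The closest results that avoid uniform convergence use convexity or monotonicity. They include the scenario bounds of Campi and Garatti [3] and the bounds of Carmon, Livni and Yehudayoff [4] for convex Lipschitz objectives. Tian and Royset [20] showed that subdifferentials need not converge uniformly. Areces, Duchi and Sommers [1] nevertheless bounded the residual for bounded monotone operators, using regularization and a random linear tilt. We need neither monotonicity nor integrability.

Several of our tools are borrowed. Random weights go back at least to Rubin [17], and the use of noise to prevent overfitting is central to adaptive data analysis [8]. Skovgaard [19] expressed the density of an estimator by a formula of Kac–Rice type; see [2] for such formulas. Testing a solution on the scenarios not needed to reconstruct it is the sample compression idea of Littlestone and Warmuth [13]. The main new step is a compression inequality for the Kac–Rice density itself (Lemma 6).

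Section 2 describes the method and the hypothesis on the number of solutions. Section 3 contains the analysis, Section 4 the examples, and Section 5 a discussion of limitations.

## 2 Background and Formulation

Let $C\subset\mathbb R^k$ be nonempty, closed and convex, and let $\Theta\subset\mathbb R^k$ be open. For $f:\Theta\to\mathbb R^k$, the problem $\mathrm{VI}(f)$ asks for $x\in C\cap\Theta$ with
$$\langle q-x,f(x)\rangle\ge0\quad\text{for all }q\in C.$$
Equivalently, $-f(x)$ lies in the normal cone $N_C(x)$. We write $T_C(x)$ for the tangent cone and $\Pi$ for the Euclidean projector on $C$.

Let $P$ be a probability distribution on a measurable space $\Xi$. Throughout, $F:\Theta\times\Xi\to\mathbb R^k$ is measurable in $\xi$ and, for every $\xi$, locally Lipschitzian in $x$. We assume nothing about the size or integrability of the Lipschitz moduli. For a distribution $Q$ put $f^Q(x)=\int F(x,\xi)\,Q(d\xi)$ when this exists. The limit problem is $\mathrm{VI}(f^P)$.

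Draw $\xi_1,\dots,\xi_n$ independently from $P$, and for $v\in\mathbb R^n_+$ put
$$f_v(x)=\sum_{i=1}^n v_iF(x,\xi_i).$$
Fix $\eta\in(0,1/2]$. The *weighted sample-path method* draws $w_1,\dots,w_n$ uniformly from $I=(1-\eta,1+\eta)$, independently of each other and of the scenarios, and solves $\mathrm{VI}(f_w)$.

The weights are drawn once, and only one problem is solved. At a fixed $x$ they multiply the variance of a centered term by $1+\eta^2/3$, which for $\eta=0.1$ is an increase of a third of a percent.

**Definition 1** *A solution $x$ of $\mathrm{VI}(f)$ is* stable *if every neighborhood of $x$ contains a solution of $\mathrm{VI}(f-y)$ for all sufficiently small $y\in\mathbb R^k$.*

The coherently oriented solutions treated in [10] are stable. If $C\subset\Theta$ is compact and $f$ is continuous, a unique solution is also stable: the perturbed problems have solutions, and their limit points solve $\mathrm{VI}(f)$.

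**Definition 2** *The sample problems have* multiplicity at most $\nu$, *where $\nu\ge1$, if there is $\beta>0$ such that for every fixed $v\in\mathbb R^n_+$ and every $y$ with $\|y\|<\beta$, the expected number of stable solutions of $\mathrm{VI}(f_v-y)$ is at most $\nu$.*

The number $\beta$ will not appear in any bound. Stability can be tested with closed balls of rational radius and with rational perturbations. Hence the set of stable solutions has a measurable graph, and the counts we use are measurable once the probability space is completed.

To count solutions we use the *normal map* [16]. For $\kappa>0$ define
$$G(z)=f(\Pi z)+\kappa(z-\Pi z),\qquad z\in U:=\Pi^{-1}(\Theta),$$
with $\kappa=1$ unless otherwise stated. For continuous $f$, the projector maps the zeros of $G$ homeomorphically onto the solutions of $\mathrm{VI}(f)$.

Call a zero *regular* if $G$ is differentiable there with nonsingular derivative. A regular zero is isolated. By homotopy with the linearization its local degree is $\pm1$, so it yields a stable solution. If $G$ is locally Lipschitzian, the area formula [9] shows that for almost every $y$ all zeros of $G-y$ are regular and avoid any prescribed null set.

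**Proposition 3** *Suppose $C\subset\Theta$. For every $n$ and $P$, the multiplicity is at most*

*(a) $1$, if each $F(\cdot,\xi)$ is monotone on $C$;*

*(b) $1$, if $C$ is compact and the normal map of every $f_v$, $v\ge0$, has nonnegative Jacobian determinant almost everywhere;*

*(c) $rD^k$, if $C$ is a polyhedron with $r$ nonempty faces and each $F(\cdot,\xi)$ is polynomial of degree at most $D$, where $D\ge1$.*

PROOF. Distinct stable solutions give distinct solutions of all nearby problems. It therefore suffices to bound, for each sample, the number of solutions for almost every $y$. We may thus assume that all zeros are regular and avoid a given null set.

In (a) the solution set is convex and its points are isolated. In (b) the normal map differs from the identity by a bounded function, so its degree on a large ball is $1$, while each zero has index $+1$. In (c) the normal map is polynomial on each of the $r$ cells of the normal manifold, and Bézout's theorem applies in the interior of each cell. □

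Condition (b) is a weak, global form of coherent orientation. It holds, for example, if $C$ is a box and the $F(\cdot,\xi)$ are $C^1$ with Jacobians that have nonnegative, weakly row-dominant diagonals. Indeed, such matrices form a convex cone and have nonnegative principal minors. These models need not be monotone or integrable.

## 3 Accuracy of Weighted Sample-Path Solutions

We begin with four lemmas, then prove the deviation inequality and derive its consequences. The plan is to compare the density of solutions with that of problems built from a few batches of scenarios. The remaining scenarios then act as an independent test sample. The symbols $c_0,c_1,\dots$ denote absolute constants.

For a $C^1$ map $\Phi:\mathbb R^s\to\mathbb R^k$ and a Borel function $h\ge0$, we write $\int\delta(\Phi)h\,d\theta$ for the integral of $h\,(\det\Phi'\Phi'^T)^{-1/2}$, with respect to surface measure, over the zeros at which $\Phi'$ has rank $k$. These integrals obey the usual rule for a change of variables. One may also integrate first over any group of variables in which $\Phi$ has rank $k$. In particular, if $\Phi(\theta)=a+A\theta$ and the columns $A_B$ form a basis, then
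$$\int\delta(\Phi)h\,d\theta=|\det A_B|^{-1}\int h\,d\theta_{B^c},\tag{1}$$
where $\theta_B$ is determined by $\Phi=0$.

We use the following theorem of Rudelson and Vershynin [18, Th. 1.1]. If a random vector $u$ has independent coordinates with densities bounded by $L$, then its orthogonal projection on any $k$-dimensional subspace has density at most $(c_1L)^k$ almost everywhere. Thus, for $A$ of rank $k$,
$$\mathrm E\,\delta(a+Au)\le(c_1L)^k(\det AA^T)^{-1/2}\tag{2}$$
for almost every $a$. If the densities are lower semicontinuous, then by (1) and Fatou's lemma so is the left side, and (2) holds for every $a$.

**Lemma 4** *Let $a_0,\dots,a_s:U\to\mathbb R^k$ be locally Lipschitzian and put $G_\theta=a_0+\sum_{j\ge1}\theta_ja_j$. Let $Z(\theta)$ be the set of zeros of $G_\theta$ at which $a_1,\dots,a_s$ span $\mathbb R^k$. For almost every $\theta$ all points of $Z(\theta)$ are regular, and for Borel $h\ge0$,*
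$$\int\sum_{z\in Z(\theta)}h(z,\theta)\,d\theta=\int_U\int\delta(G_\theta(z))\,|\det G_\theta'(z)|\,h(z,\theta)\,d\theta\,dz.$$

PROOF. Let $B$ be a set of $k$ indices, fix $\theta_{B^c}$, and consider the open set where the matrix $a_B(z)$ is nonsingular. There $G_\theta(z)=0$ is equivalent to $\theta_B=\Psi(z)$ for a locally Lipschitzian $\Psi$. Almost everywhere, $\Psi'=-a_B^{-1}G_\theta'$, evaluated at $\theta_B=\Psi(z)$.

The area formula for $\Psi$, followed by integration over $\theta_{B^c}$ and (1), gives both assertions on any Borel subset of this open set. Now partition the set where the $a_j$ span according to the first $B$ that gives a basis. □

**Lemma 5** *Let $p=\sum p_\alpha u^\alpha$ have degree at most $k$ in $s$ variables, and let $\mu$ be the mean of $|p|$ over $\prod_l[h_l,2h_l]$, where $h_l>0$. Then $|p_\alpha|h^\alpha\le60^k2^s\mu$ for each $\alpha$.*

PROOF. Rescale so that all $h_l=1$, and expand $p$ in products of the Legendre polynomials $L_m(2u_l-3)$. There are at most $2^{s+k}$ products of total degree at most $k$. On $[-1,1]$ we have $|L_m|\le1$, and the mean square of $L_m$ is $1/(2m+1)\ge3^{-m}$. So each coefficient of the expansion is at most $3^k\mu$ in absolute value.

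The roots of $L_m(2u-3)$ are positive, so the absolute values of its monomial coefficients sum to $L_m(5)\le10^m$. Multiplying these bounds proves the lemma. □

The next two lemmas concern the following fixed data:

- vectors $g_0,g_1,\dots,g_{n'}\in\mathbb R^k$ for which $V=\sum_{i\ge1}g_ig_i^T$ is nonsingular;
- a polynomial $J(\kappa,v)$ of degree at most $k$ on $\mathbb R\times\mathbb R^{n'}$;
- an integer $M\ge10^4k^3$.

A map $\pi:\{1,\dots,n'\}\to\{1,\dots,M\}$ divides the indices into *batches*. The *leverage* of $i$ is $\ell_i=g_i^TV^{-1}g_i$, so that $\ell_i\le1$ and $\sum\ell_i=k$. The *leader* of a nonempty batch is its first index of greatest leverage, and its other members are *followers*.

For $w\in I^{n'}$ and $\theta\in\mathbb R^M$ put
$$b_j(w)=\frac{g_0}{M}+\sum_{\pi(i)=j}w_ig_i,\qquad\kappa(\theta)=\frac1M\sum_j\theta_j,\qquad(\theta w)_i=\theta_{\pi(i)}w_i.$$
Then $\sum_j\theta_jb_j(w)=\kappa(\theta)g_0+\sum_i(\theta w)_ig_i$.

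Let $\mathcal K$ be the family of subsets of $\{1,\dots,M\}$ with at most $4k$ elements. For $K\in\mathcal K$ define
$$\rho_K(w)=\int_{[0,2M]^K}\delta\Big(\sum_{j\in K}\theta_jb_j(w)\Big)\,\big|J(\kappa(\theta),\theta w)\big|\,d\theta,$$
where $\theta_j=0$ for $j\notin K$. Let $\bar\rho_K(w)$ be the mean of $\rho_K$ when the leaders of the batches in $K$ receive new uniform weights from $I$. Thus $\bar\rho_K$ depends on $w$ only through the weights of the followers in those batches.

We shall need two conditions:

(A) $V/9\preceq\sum_jb_j(w)b_j(w)^T\preceq4V$.

(B) For each $K\in\mathcal K$, the followers in the batches of $K$ have total leverage at most $1/2$.

**Lemma 6** *Let $w\in I^{n'}$ satisfy $g_0+\sum w_ig_i=0$, and suppose (A) holds. Then for some $K\in\mathcal K$,*
$$|J(1,w)|\le M^{c_2k}(\det V)^{1/2}\,\bar\rho_K(w).$$

PROOF. Replacing each $g_i$ by $V^{-1/2}g_i$ multiplies $\rho_K$ by $(\det V)^{1/2}$. We may therefore assume that $V$ is the identity. Write $b_j=b_j(w)$ and note that $\sum_jb_j=0$.

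Choose a set $B$ of $k$ batches maximizing $|\det b_B|$. By Cramer's rule, every entry of every $b_B^{-1}b_j$ lies in $[-1,1]$. Together with (A) this gives
$$|\det b_B|\le2^k,\qquad\|b_B^{-1}\|\le3\sqrt{kM}\le3M.$$
Apply Carathéodory's theorem for cones to $\sum_{j\notin B}(b_j,1)\in\mathbb R^{k+1}$. It yields $\theta^0\ge0$ that equals $1$ on $B$, has at most $k+1$ other nonzero entries, and satisfies
$$\sum_j\theta^0_j=M,\qquad\sum_j\theta_j^0b_j=0.$$

For $s\in\mathbb R^{B^c}$, define $\theta$ by $\theta_j=\theta_j^0+s_j$ for $j\notin B$ and $\theta_B=\mathbf 1-b_B^{-1}\sum s_jb_j$. Then $J(\kappa(\theta),\theta w)$ is a polynomial $\sum p_\alpha s^\alpha$ of degree at most $k$. The point $s^*=(\mathbf 1-\theta^0)_{B^c}$ gives $\theta=\mathbf 1$, and $\|s^*\|_1\le2M$. Since $\sum_{|\alpha|\le k}|(s^*)^\alpha|\le(1+\|s^*\|_1)^k$, some $\alpha$ satisfies
$$|p_\alpha|\ge(3M)^{-k}|J(1,w)|.\tag{3}$$
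Let $K$ be the union of the supports of $\theta^0$ and $\alpha$. It contains $B$ and has at most $3k+1$ elements.

Next we let the leaders' weights vary. Let $\Lambda$ be the set of leaders of the batches in $K$. For $i\in\Lambda$, put $\epsilon_i=1$ if $w_i\le1$ and $\epsilon_i=-1$ otherwise. Set $h=1/(8M)$ and $h'=\eta/(32M^2)$. For
$$(s,u)\in[h,2h]^{K\setminus B}\times[h',2h']^{\Lambda}$$
define $\theta_j=0$ for $j\notin K$, $\theta_j=\theta_j^0+s_j$ for $j\in K\setminus B$, and
$$\theta_B=\mathbf 1-b_B^{-1}\Big(\sum_js_jb_j+\sum_i\epsilon_iu_ig_i\Big).$$
Let $w_i'=w_i+\epsilon_iu_i/\theta_{\pi(i)}$ for $i\in\Lambda$, and $w_i'=w_i$ otherwise.

Each entry of $\theta_B-\mathbf 1$ is at most $2hM+6M^2h'\le1/2$ in absolute value. Hence $\theta_j\in[h,2M]$ for $j\in K$, and $|w_i'-w_i|\le2h'/h<\eta$. By the choice of signs, $w'\in I^{n'}$. For leaders of batches in $B$ the change is at most $4h'$, so $\|b_B(w')-b_B\|\le4h'\sqrt k<1/(3M)$ and $b_B(w')$ is nonsingular. Moreover,
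$$\sum_j\theta_jb_j(w')=\sum_j\theta_jb_j+\sum_i\epsilon_iu_ig_i=0.\tag{4}$$

Both $\kappa(\theta)$ and $\theta w'$ are affine in $(s,u)$. So $p(s,u)=J(\kappa(\theta),\theta w')$ is a polynomial of degree at most $k$, in at most $7k$ variables, in which $s^\alpha$ has coefficient $p_\alpha$.

We now bound $\bar\rho_K$ from below by keeping only these points $(\theta,w')$. Because $b_B(w')$ is nonsingular, the iterated integral over them is a joint integral in $(\theta,w'_\Lambda)$. Substitute $u_i=\epsilon_i\theta_{\pi(i)}(w'_i-w_i)$. This substitution has Jacobian at most $(2M)^{|\Lambda|}$, and by the first equality in (4) it makes the argument of $\delta$ linear. By (1),
$$\bar\rho_K(w)\ge(4\eta M)^{-|\Lambda|}\,2^{-k}\,h^{|K\setminus B|}\,(h')^{|\Lambda|}\,\mu,$$
where $\mu$ is the mean of $|p|$ over the box. Lemma 5 gives $\mu\ge60^{-k}2^{-7k}h^k|p_\alpha|$. The powers of $\eta$ cancel, and (3) completes the proof. □

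**Lemma 7** *Let $w\in I^{n'}$ satisfy $g_0+\sum w_ig_i=0$. If the $\pi(i)$ are independent and uniform, then (A) and (B) both hold with probability at least $7/8$.*

PROOF. Again let $V$ be the identity. For (A) we use a second moment calculation familiar from sparse subspace embeddings [15]. Substituting for $g_0$ gives
$$\sum_jb_jb_j^T=\sum_{i,i'}w_iw_{i'}g_ig_{i'}^T\Big(\mathbf 1\{\pi(i)=\pi(i')\}-\frac1M\Big).$$
The terms with $i=i'$ sum to a matrix with eigenvalues in $[(1-1/M)/4,\ 9/4]$. For distinct unordered pairs $\{i,i'\}$, the factors in parentheses are uncorrelated, with mean zero and variance at most $1/M$. So the sum of the remaining terms has mean squared Frobenius norm at most
$$\frac1M\Big(\frac92\Big)^2\sum_{i<i'}\ell_i\ell_{i'}\le\frac{11k^2}M.$$
Its norm exceeds $1/10$ with probability at most $1100k^2/M\le0.11$. Otherwise (A) holds.

For (B), let $r_j$ be the total leverage of the followers in batch $j$, and $\ell$ that of its leader. The sum of $\ell_i\ell_{i'}$ over ordered pairs of distinct members of the batch is at least $(r_j+\ell)^2-\ell(r_j+\ell)\ge r_j^2$. Hence $\mathrm E\sum_jr_j^2\le k^2/M$. Except with probability $16k^3/M\le0.002$, we have $\sum_jr_j^2\le1/(16k)$. The Cauchy–Schwarz inequality then gives (B). □

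We can now prove the principal result.

**Theorem 8** *Suppose the sample problems have multiplicity at most $\nu$. Let $\gamma\in(0,1)$ and put*
$$t=c_0\big[k\log(2k/\eta)+\log(\nu/\gamma)\big],\tag{5}$$
*where $c_0$ is a sufficiently large absolute constant. Let $X:\Theta\times\Xi\times I\to\mathbb R$ be measurable, and let $b,\sigma$ be positive Borel functions such that for every $x$,*
$$\mathrm EX(x,\xi_1,w_1)=0,\qquad\mathrm EX(x,\xi_1,w_1)^2\le\sigma(x)^2,\qquad|X(x,\cdot,\cdot)|\le b(x).$$
*Then with probability at least $1-\gamma$, every stable solution $x$ of $\mathrm{VI}(f_w)$ satisfies*
$$\frac1n\sum_{i=1}^nX(x,\xi_i,w_i)\le\sigma(x)\sqrt{\frac tn}+b(x)\frac tn.\tag{6}$$

*If the bound in Definition 2 is assumed only for $v$ with at most $4k$ nonzero entries, the same holds with $\log(2kn/\eta)$ in place of $\log(2k/\eta)$ in (5).*

PROOF. *Step 1: a reduction.* Put $t_1=t/100$. Let $\varphi:\Theta\times\Xi\times I\to[-1,1]$ be measurable, with $\mathrm E\varphi(x,\xi_1,w_1)\le0$ for all $x$. Write $\varphi_i=\varphi(x,\xi_i,w_i)$, and call $x$ *bad* if
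$$\sum_{i=1}^n(\varphi_i-\varphi_i^2)>t_1.$$
We shall show that the expected number of bad stable solutions is at most $\gamma$.

To see that this suffices, put $Y=X/\max\{b,\sigma\sqrt{n/t_1}\}$. Then $|Y|\le1$, and $m(x):=\mathrm EY^2\le\min\{1,t_1/n\}$. Take $\varphi=(Y+Y^2-m)/8$. Since $\varphi^2\le Y^2/8+m/32$, we have $\varphi-\varphi^2\ge Y/8-m/4$. At a point that is not bad, $\sum_iY_i\le8t_1+2nm\le10t_1$, which implies (6).

*Step 2: a perturbed problem.* Until Step 5, assume that $\varphi$ is continuous in $(x,w)$. Put $n'=n+k$ and $M=10^4k^3$, draw $k$ further weights, and let $0<\varepsilon<\beta/(3M\sqrt k)$. On $U$ define
$$g_0(z)=z-\Pi z,\qquad g_i(z)=F(\Pi z,\xi_i)\ \ (1\le i\le n),\qquad g_{n+l}=-\varepsilon e_l\ \ (1\le l\le k),$$
where the $e_l$ are the coordinate vectors. The zeros of $g_0+\sum w_ig_i$ correspond to the solutions of $\mathrm{VI}(f_w-y)$ with $y=\varepsilon(w_{n+1},\dots,w_{n'})$.

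Let
$$J(\kappa,v)=\det\Big(\kappa g_0'(z)+\sum_iv_ig_i'(z)\Big),$$
with each derivative set to zero where it does not exist. The vectors $g_1,\dots,g_{n'}$ span $\mathbb R^k$ everywhere. By Lemma 4, the expected number of bad solutions of the perturbed problem is $\mathrm E_\xi\int_UD(z)\,dz$, where
$$D(z)=\mathrm E_w\Big[\delta\Big(g_0+\sum_iw_ig_i\Big)\,|J(1,w)|\,\mathbf 1\{\Pi z\text{ is bad}\}\Big].$$

*Step 3: a bound for fixed $z$ and fixed scenarios.* Choose $\pi$ at random as in Lemma 7. With $x=\Pi z$, put
$$W_K=\prod_{i\le n,\ \pi(i)\notin K}(1+\varphi_i/2).$$
Fix $w$ such that $g_0+\sum w_ig_i=0$ and $x$ is bad. Each index enters $W_K$ with probability $p=1-|K|/M\ge1/2$. Since $a/(2+a)\ge(a-a^2)/2$ on $[-1,1]$,
$$\mathrm E_\pi W_K^{-1}=\prod_i\Big(1-\frac{p\varphi_i}{2+\varphi_i}\Big)\le e^{-t_1/4}.$$
So $W_K<e^{t_1/8}$ has probability at most $e^{-t_1/8}$. For large $c_0$ we have $|\mathcal K|e^{-t_1/8}\le(M+1)^{4k}e^{-t_1/8}\le1/4$.

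Consequently, with probability at least $5/8$, conditions (A) and (B) hold and $W_K\ge e^{t_1/8}$ for all $K\in\mathcal K$. Lemma 6 now gives
$$|J(1,w)|\le2M^{c_2k}e^{-t_1/8}(\det V)^{1/2}\,\mathrm E_\pi\Big[\mathbf 1_{(B)}\sum_{K\in\mathcal K}\bar\rho_KW_K\Big].\tag{7}$$

Neither (B) nor the choice of leaders depends on $w$. Fix $\pi$ satisfying (B), fix $K$, and condition on the weights of the followers in the batches of $K$. This fixes $\bar\rho_K$, and $W_K$ does not involve those weights. By (B), the sum of $g_ig_i^T$ over the remaining indices dominates $V/2$.

Reweight the law of the remaining $w_i$ by $W_K/\mathrm E_wW_K$. They stay independent, with lower semicontinuous densities bounded by $3/(2\eta)$. Hence (2) yields
$$(\det V)^{1/2}\,\mathrm E_w\Big[\delta\Big(g_0+\sum_iw_ig_i\Big)\bar\rho_KW_K\Big]\le(c_3/\eta)^k\,(\mathrm E_w\rho_K)(\mathrm E_wW_K).$$
Combining this with (7), we obtain
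$$D(z)\le2M^{c_2k}(c_3/\eta)^ke^{-t_1/8}\,\mathrm E_\pi\sum_{K\in\mathcal K}(\mathrm E_w\rho_K)(\mathrm E_wW_K).\tag{8}$$
The matrix $V$ and the leaders no longer appear in (8).

*Step 4: integration.* For fixed $z$, $\pi$ and $K$, the quantity $\rho_K$ involves only scenarios in the batches of $K$, while $W_K$ involves only the others. The two factors in (8) are therefore independent, and the second has expectation at most $1$.

Apply Lemma 4 with $a_0=0$ to the functions $b_j(w)$, $j\in K$. It bounds $\int_U\rho_K\,dz$ by the integral, over $\theta\in[0,2M]^K$, of the number of regular zeros of
$$\kappa(\theta)g_0+\sum_i(\theta w)_ig_i.$$
For almost every $\theta$ this is a normal map, with $\kappa>0$, of a problem $\mathrm{VI}(f_v-y)$. Here $v\ge0$ and $\|y\|\le3M\varepsilon\sqrt k<\beta$, and neither $v$ nor $y$ depends on the scenarios. Regular zeros give stable solutions, so Definition 2 implies
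$$\mathrm E\int_U\rho_K\,dz\le(2M)^{4k}\nu.$$
Thus
$$\mathrm E_\xi\int_UD(z)\,dz\le\nu\,(M/\eta)^{c_4k}e^{-t_1/8}\le\gamma\tag{9}$$
if $c_0$ is large enough. This bound does not depend on $\varepsilon$.

Under the weaker hypothesis in the last sentence of the theorem, take $M=10^4k^3(n')^2$. In Step 3 require also that $\pi$ be injective, which fails with probability at most $10^{-4}$, and retain this restriction in (7) and (8). Then each $v$ in Step 4 has at most $4k$ nonzero entries, and (9) holds with the larger value of $t$.

*Step 5: removal of the perturbation and of continuity.* For continuous $\varphi$ the bad points form an open set. Any finite collection of bad stable solutions of $\mathrm{VI}(f_w)$ therefore gives as many bad solutions of the perturbed problem, for all small $\varepsilon$. Fatou's lemma and (9) prove the assertion of Step 1 for such $\varphi$. The same calculation, counting all zeros and replacing $W_K$ and $e^{t_1/8}$ by $1$, shows that the expected number of stable solutions is finite.

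Now let $\varphi$ be merely measurable. Let $\mu_0$ be the expected counting measure of the stable solutions $x$, and let $\mu_i$ be that of the triples $(x,\xi_i,w_i)$. The measure
$$\mu=\mu_0\otimes P\otimes\mathrm{Unif}(I)+\sum_{i=1}^n\mu_i$$
is finite. Finite sums of products of a bounded continuous function of $(x,w)$ and an indicator function of $\xi$ are dense in $L^1(\mu)$. So there are functions $\varphi^r$ with values in $[-1,1]$, continuous in $(x,w)$, that converge to $\varphi$ almost everywhere with respect to $\mu$.

Put $m_r(x)=\max\{0,\mathrm E\varphi^r(x,\xi_1,w_1)\}$. This is continuous, and it tends to zero for $\mu_0$-almost every $x$. The functions $(\varphi^r-m_r)/(1+m_r)$ fall under the case already proved. Almost surely they converge to $\varphi$ at every triple $(x,\xi_i,w_i)$ with $x$ stable. A last application of Fatou's lemma completes the proof. □

In the second form of the theorem, $\nu$ is a constant of the model, determined by problems with only $4k$ scenarios. In either form $X$ may be discontinuous in $x$. For instance, take any performance measure with values in $[0,1]$. With probability at least $1-2\gamma$, its sample average at each stable solution is within $\frac12\sqrt{t/n}+t/n$ of its true mean at that point. No second simulation is needed.

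The results below assume the multiplicity bound of Theorem 8, in either form, with the corresponding $t$.

**Corollary 9** *Let $b,\sigma$ be positive Borel functions. Suppose that $\|F(x,\xi)-f^P(x)\|\le b(x)$ for all $x,\xi$, and that the covariance matrix of $F(x,\xi_1)$ has norm at most $\sigma(x)^2$. With probability at least $1-\gamma$, every stable solution $x$ of $\mathrm{VI}(f_w)$ satisfies*
$$\operatorname{dist}\big(-f^P(x),N_C(x)\big)\le3\sigma(x)\sqrt{t/n}+3b(x)t/n.$$

PROOF. Let $r(x)$ be the distance on the left. Let $u(x)$ be the projection of $-f^P(x)$ on $T_C(x)$, normalized if it is nonzero. Then $\langle u,f^P\rangle=-r$. At a solution we have $\langle u,f_w\rangle\ge0$, so $X=w\langle u,F-f^P\rangle$ has sample average at least $r/2$. Apply Theorem 8 with bounds $3b/2$ and $3\sigma/2$. □

Wherever the limit problem has an error bound, Corollary 9 bounds the distance to its solutions. The noise enters only at the single point $x$, whereas in [10] it enters through a supremum over a neighborhood.

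The next theorem is useful whether or not there is an error bound. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Theorem 10** *Suppose in addition that $F(x,\Xi)$ is compact for each $x$. With probability at least $1-\gamma$, each stable solution of $\mathrm{VI}(f_w)$ solves $\mathrm{VI}(f^Q)$ exactly for some probability distribution $Q$ on $\Xi$ with*
$$H^2(P,Q)\le72\,t/n.$$

PROOF. Put $\tau=9t/n$. If $\tau\ge1$, take for $Q$ the weighted empirical distribution. Assume then that $\tau<1$.

Call a measure $Q_0=(1+u)P+R$ *admissible* if $|u|\le1$, the measure $R\ge0$ has finite support, and $\mathrm E_Pu^2+R(\Xi)\le\tau$. Such a measure is nonzero, and
$$H(P,Q_0)\le\|u\|_{L^2(P)}+R(\Xi)^{1/2}\le\sqrt{2\tau}.$$
Normalizing $Q_0$ at most doubles this distance and does not change the solutions. So it suffices to find an admissible measure for each stable solution.

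For $x\in C\cap\Theta$, let $S(x)$ be the set of vectors $\int F(x,\cdot)\,dQ_0$ with $Q_0$ admissible. This set is convex. It is compact, by weak compactness in $L^2(P)$ and compactness of the convex hull of $F(x,\Xi)$.

Suppose that $S(x)$ does not meet $-N_C(x)$. Strict separation gives a vector of $T_C(x)$ whose inner product with every point of $S(x)$ is negative. This is an open condition, so we can take the vector to be $q-x$, with $q$ in a fixed countable dense subset of $C$. Put $a(\xi)=\langle q-x,F(x,\xi)\rangle$. Then
$$\int a\,dQ_0<0\quad\text{for every admissible }Q_0.\tag{10}$$

For $s\ge0$ let $\psi_s=\max\{sa,-1\}$. Increase $s$ until first either $\mathrm E_P\psi_s^2=\tau$ or $\max_\xi sa(\xi)=1$. One of these must occur. Otherwise $a\le0$ and $P(a<0)\le\tau$, and the choice $u=-\mathbf 1\{a<0\}$, $R=0$ contradicts (10).

At this $s$ write $\psi=\psi_s$. Take $u=\psi$, and let $R$ put mass $\tau-\mathrm E_P\psi^2$ at a maximizer of $a$. Since $sa(1+\psi)=\psi+\psi^2$, in either case (10) gives
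$$|\psi|\le1,\qquad\mathrm E_P\psi^2\le\tau,\qquad\mathrm E_P\psi<-\tau.\tag{11}$$

For each $q$ the stopping value of $s$ is a Borel function of $x$. On the Borel set of $x\in C\cap\Theta$ where some $q$ yields (11), use the first such $q$ and put $X=w\psi-\mathrm E_P\psi$. Elsewhere put $X=0$. Theorem 8 applies with $b=5/2$ and $\sigma=\frac32\sqrt\tau$, and the right side of (6) equals $7t/n$.

If a point of this Borel set solves $\mathrm{VI}(f_w)$, then
$$\sum_iw_i\psi(\xi_i)\ge s\langle q-x,f_w(x)\rangle\ge0.$$
By (11) the left side of (6) then exceeds $\tau=9t/n$. So with probability at least $1-\gamma$ no stable solution lies in this set, and $S(x)$ meets $-N_C(x)$ at every stable solution. □

We can now compare the method with all other estimators. Suppose each distribution $Q$ on $\Xi$ gives a unique solution $x(Q)$, and let $d$ be a Borel pseudometric on $C$.

Define $r_m(P)$ as the infimum of the numbers $r$ with the following property. For each $Q$ there is an estimator, based on $m$ observations, whose error in $d$ is at most $r$ with probability greater than $3/4$, both when the true distribution is $P$ and when it is $Q$. The estimator may depend on $P$ and $Q$. Thus $r_m(P)$ is the accuracy attainable by a procedure that is told in advance that only two models are possible.

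**Corollary 11** *Under the hypotheses of Theorem 10, suppose $C\subset\Theta$ is compact and $\mathrm{VI}(f^Q)$ has exactly one solution for every $Q$. If $n\ge288\,tm$, then with probability at least $1-\gamma$ the solution $x_n$ of $\mathrm{VI}(f_w)$ satisfies*
$$d\big(x_n,x(P)\big)\le2\,r_m(P),$$
*simultaneously for all $d$.*

PROOF. The solution $x_n$ is unique, and hence stable. By Theorem 10, with the stated probability $x_n=x(Q)$ for some $Q$ with $H^2(P,Q)\le1/(4m)$.

We conclude by Le Cam's two-point argument. The total variation distance between $P^m$ and $Q^m$ is at most $\sqrt m\,H(P,Q)\le1/2$. If $r$ has the property above, the events that the estimator lies within $r$ of $x(P)$ and within $r$ of $x(Q)$ have $P^m$-probabilities greater than $3/4$ and $1/4$ respectively. They must intersect, so $d(x(P),x(Q))\le2r$. □

For fixed $\eta$ and $\gamma$, and with $\nu=1$, the loss in sample size is $O(k\log2k)$, whatever the rate at which $r_m(P)$ decreases. All the hypotheses hold, for example, when $C\subset\Theta$ and $\Xi$ are compact, $F$ is continuous, and each $F(\cdot,\xi)$ is locally Lipschitzian and strictly monotone. The solution may be degenerate, the Jacobian singular, and $C$ nonpolyhedral. The method uses no knowledge of these features.

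## 4 Examples

The first example shows that the random weights are needed. It uses a device familiar from adaptive data analysis: an exact average can encode the entire sample.

**Proposition 12** *For every $n\ge2$ there is a problem on $C=[0,1]^2$, with finite $\Xi$ and smooth, strongly monotone sample functions, for which the equally weighted solution always lies at distance at least $1-1/n$ from $x(P)$. Every $Q$ for which that point is exact has $H(P,Q)\ge1-n^{-1/2}$.*

PROOF. Let $P$ be uniform on $\Xi=\{1,\dots,n^2\}$, and put $a(\xi)=(n+1)^{-\xi}$. The digits of $\sum_ia(\xi_i)$ in base $n+1$ record how often each scenario occurs. So each of the finitely many possible sample averages of $a$ determines the set of scenarios drawn.

Place disjointly supported smooth bumps at these averages, with values in $[0,1]$ and equal to $1$ at their centers. Let $h(\cdot,\xi)$ be the sum of the bumps belonging to samples that contain $\xi$. Then $0\le h\le1$, and $\mathrm E_Ph(s,\cdot)\le1/n$ for all $s$. Define
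$$F(x,\xi)=\big(L(x_1-a(\xi)),\ x_2-h(x_1,\xi)\big).$$
For large $L$ these functions are strongly monotone. For any $Q$ the solution is
$$x_1=\mathrm E_Qa,\qquad x_2=\mathrm E_Qh(x_1,\cdot).$$
With equal weights $x_2=1$, whereas under $P$ we have $x_2\le1/n$. The last assertion follows from $\sqrt{\mathrm E_Qh}\le\sqrt{\mathrm E_Ph}+H(P,Q)$. □

In this example the multiplicity is $1$, and with $H=H(P,Q)$ we have
$$\|x(Q)-x(P)\|\le H+(n^{-1/2}+H)^2.$$
For fixed $\eta$ and $\gamma$, Theorem 10 therefore gives the weighted method an error $O(n^{-1/2})$. Also $r_m(P)=O(m^{-1/2})$ in the Euclidean metric for $m\le n$: use a likelihood ratio test if $H^2>3/m$, and report $x(P)$ otherwise. Thus Theorem 10 and Corollary 11 are false for equal weights. So is Theorem 8, as the choice $X=h-\mathrm E_Ph$ shows.

The next two examples concern the terms in (5).

*The dimension.* Let $C=\Theta=\mathbb R^k$, let $F(x,\xi)=x-\xi$, and let $P$ be uniform on $\{-1,1\}^k$. Then $\nu=1$, and $\sqrt n\,x_n$ tends in law to a centered normal vector with covariance $1+\eta^2/3$ times the identity.

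For densities $p,q$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. This gives $\|x(Q)\|\le2H+\sqrt k\,H^2$. For large $n$, any $Q$ with $x(Q)=x_n$ must therefore have $H^2$ of order at least $k/n$, with probability bounded away from zero. For fixed $\eta$, the dimension term in Theorem 10 is sharp up to its logarithm.

*The multiplicity.* Let $C=\mathbb R$, let $\Theta$ be the union of the intervals $(6j-2,6j+2)$ for $j=1,\dots,\nu$, and let $\xi$ consist of $\nu$ independent random signs $\xi^j$. Put $F(x,\xi)=x-6j-\xi^j$ on the $j$th interval.

The multiplicity is $\nu$. The residuals of the $\nu$ solutions, multiplied by $\sqrt n$, tend to independent normal variables, whose maximum has order $\sqrt{\log\nu}$. So the term $\log\nu$ cannot be improved in order.

## 5 Conclusion

For independent scenarios and locally Lipschitzian sample functions, a small randomization of the weights lets a count of solutions replace uniform convergence in the analysis of the sample-path method. Under the compactness and uniqueness hypotheses of Corollary 11, and with bounded multiplicity, the method matches the two-point lower bound for each problem. The loss is a factor $2$ in the error and a factor in the sample size that does not depend on $n$.

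The results have several limitations. The constant $c_0$ produced by the proof is large, so the bounds are not yet practical confidence statements. We do not know whether $k\log k$ can be replaced by $k$ under our hypotheses. The theorems concern exact stable solutions; they neither provide an algorithm nor describe unstable solutions.

Finally, the scenarios must be independent. Each may represent a whole replication or a regenerative cycle, provided its output is locally Lipschitzian in the decision. A single dependent run and discontinuous gradient estimators are not covered. Both arise in the dynamic systems discussed in [10], and extending Lemma 6 to them is a natural next step.

## References

[1] F. Areces, J. C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798 (2026).

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, Hoboken, 2009).

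[3] M. C. Campi and S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization* **19** (2008) 1211–1230.

[4] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398 (2023).

[5] D. Davis, D. Drusvyatskiy and L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, arXiv:2301.06632 (2023).

[6] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, *Annals of Statistics* **19** (1991) 633–667.

[7] J. C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, *Annals of Statistics* **49** (2021) 21–48.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, Preserving statistical validity in adaptive data analysis, in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015).

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, 1992).

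[10] G. Gürkan, A. Y. Özge and S. M. Robinson, Sample-path solution of stochastic variational inequalities, CentER Discussion Paper 9787 (Tilburg University, 1997).

[11] L. Jiang and A. Pananjady, Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?, arXiv:2603.25657 (2026).

[12] A. J. King and R. T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Mathematics of Operations Research* **18** (1993) 148–162.

[13] N. Littlestone and M. K. Warmuth, Relating data compression and learnability, Technical report (University of California, Santa Cruz, 1986).

[14] S. Lu and A. Budhiraja, Confidence regions for stochastic variational inequalities, *Mathematics of Operations Research* **38** (2013) 545–568.

[15] J. Nelson and H. L. Nguyen, OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings, in: *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science* (2013).

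[16] S. M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* **17** (1992) 691–714.

[17] D. B. Rubin, The Bayesian bootstrap, *Annals of Statistics* **9** (1981) 130–134.

[18] M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, *International Mathematics Research Notices* (2015) 9594–9617.

[19] I. M. Skovgaard, On the density of minimum contrast estimators, *Annals of Statistics* **18** (1990) 779–789.

[20] L. Tian and J. O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568 (2025).

[21] H. Xu, Sample average approximation methods for a class of stochastic variational inequality problems, *Asia-Pacific Journal of Operational Research* **27** (2010) 103–119.

[22] Y. Zhu, S. Chatterjee, J. C. Duchi and J. Lafferty, Local minimax complexity of stochastic convex optimization, in: *Advances in Neural Information Processing Systems* **29** (2016).
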